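\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Need}{\operatorname{Need}}
\newcommand{\Skip}{\operatorname{Skip}}
\newcommand{\tagout}{\operatorname{out}}
\newcommand{\tagin}{\operatorname{in}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcounter{claimcounter}
\newcommand{\claim}[1]{%
    \par\medskip
    \refstepcounter{claimcounter}%
    \noindent\textit{Claim \theclaimcounter: #1}
    \par\medskip
}

\title{Additivity of extension complexity\\ on Cartesian powers is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
    If $P$ is a pyramid, then the linear extension complexity of every Cartesian power $P^k$ is $k$ times that
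    of $P$. We ask which other polytopes have this property and show that the question is undecidable for
    rational polytopes. Moreover, no algorithm approximates the extension complexity per factor of high powers
    within any additive constant. We also determine exactly which patterns of savings can occur among the
    products of finitely many polytopes.
\end{abstract}

\section{Introduction}
The \emph{linear extension complexity} $\xc(P)$ of a non-empty polytope $P$ is the least number of facets of a
polytope having $P$ as an affine image. It always satisfies $\xc(P\times Q)\le\xc(P)+\xc(Q)$.
Grande, Padrol and Sanyal~\cite{GPS} conjectured that equality holds, and Tiwary, Weltge and
Zenklusen~\cite{TWZ} proved this when one factor is a pyramid. In particular, every pyramid $P$ satisfies
\begin{equation}
    \label{eqPowers}
    \xc(P^k)=k\cdot\xc(P)\qquad\text{for all }k\ge1.
\end{equation}
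The conjecture was recently disproved by Shitov~\cite{Shitov} and, independently, by Liu~\cite{Liu}. Liu also
showed that $2\xc(P)-\xc(P^2)$ can be arbitrarily large, and that pairs of different polytopes can save a fixed
fraction of an arbitrarily large total.

This suggests asking which polytopes behave like pyramids. Can one tell from $P$ whether~\eqref{eqPowers} holds?
If it fails, can one find the cost per factor
\[
    \xc^\infty(P):=\lim_{k\to\infty}\frac{\xc(P^k)}{k}=\inf_{k\ge1}\frac{\xc(P^k)}{k}\,?
\]
For rational $P$, each number $\xc(P^k)$ is computable by quantifier elimination over the reals. Nevertheless,
both questions have a negative answer.

\begin{thm}
    \label{thmMain}
    Given a Turing machine $\calM$ and an integer $\Delta\ge1$, one can compute a rational polytope $P$ and an
    integer $C$ such that
    \begin{itemize}
        \item[(i)] if $\calM$ does not halt, then $\xc(P^k)=kC$ for all $k\ge1$;
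        \item[(ii)] if $\calM$ halts, then $\xc^\infty(P)\le C-\Delta$.
    \end{itemize}
\end{thm}

Here $\calM$ runs forever if and only if $\xc(P)=C$ and~\eqref{eqPowers} holds. Hence~\eqref{eqPowers} is
undecidable, and the first $k$ at which it fails is not bounded by any computable function of $P$. As $\Delta$ is
arbitrary, no algorithm approximates $\xc^\infty$ within a fixed additive error. Our polytopes are large, and we
make no claim about approximation within a constant factor.

Our method also shows that subadditivity is the only constraint on the savings in a finite family of polytopes.

\begin{thm}
    \label{thmSavings}
    Let $\delta$ be an integer-valued function on the non-empty subsets of $[n]$. There are non-empty polytopes
    $P_1,\dotsc,P_n$ with
    \[
        \xc\Bigl(\prod_{i\in S}P_i\Bigr)=\sum_{i\in S}\xc(P_i)-\delta(S)
        \qquad\text{for all }\emptyset\ne S\subseteq[n]
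    \]
    if and only if $\delta$ vanishes on singletons and $\delta(S\cup T)\ge\delta(S)+\delta(T)$ for all disjoint
    non-empty $S,T$. The polytopes can be chosen rational.
\end{thm}

For example, $n\ge2$ polytopes can jointly save any prescribed number of inequalities while no proper subfamily
saves a single one. The statement is in the spirit of Drucker's theorem~\cite{Drucker} on the joint decision tree
complexity of several functions of a common input.

Both proofs use a translation from a covering problem to extension complexity that works for any number of
factors. It builds on earlier ideas. The source of savings extends that of~\cite{Shitov,Liu}, where two factors
share three vectors because each can always use two of them. From~\cite{Liu} we also take the passage from matrices
to polytopes by wedges, and probe columns, averaging, and rapidly growing alphabets appear there as well. The use of
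zeros in one factor to confine a rank-one matrix to another factor is the key step of~\cite{TWZ}.
The undecidable problem we start from is due to Bowen, Chapman, Lubotzky and Vidick~\cite{BCLV,BCV}; it has also been
applied to quantum capacity~\cite{QC}.

Section~\ref{secPrel} collects these tools and states the translation, which is proved in
Section~\ref{secTransfer}. Theorems~\ref{thmMain} and~\ref{thmSavings} are proved in Sections~\ref{secMain}
and~\ref{secSavings}.

\section{Preliminaries}
\label{secPrel}
We write $r_+(M)$ for the least number of nonnegative rank-one matrices with sum $M$, and $\one_B$ for the
characteristic vector of a set $B$. By Yannakakis' theorem~\cite{Y}, a polytope of positive dimension with slack
matrix $M$ has extension complexity $r_+(M)$. The following lemma is~\cite[Thm.~3]{Liu}, and we recall its proof.

\begin{lem}
    \label{lemWedge}
    Let $X$ be finite and let $Q=\conv X$ have positive dimension. Let the rows of $M$ be the values on $X$ of the
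    slack functions of some facets of $Q$, and let $f_1,\dotsc,f_h$ be the slack functions of the other facets.
    Then $\widehat Q:=\{(x,u):x\in Q,\ 0\le u_j\le f_j(x)\text{ for }j\in[h]\}$ satisfies
    $\xc(\widehat Q)=r_+(M)+2h$.
\end{lem}

\begin{proof}
    The polytope $\widehat Q$ is the convex hull of the points $(x,u)$ with $x\in X$ and $u_j\in\{0,f_j(x)\}$.
    On these columns, let $M_j$ consist of the rows of $M$ and the rows $u_i$, $f_i-u_i$ for $i\le j$. Then $M_h$ is
    a slack matrix of $\widehat Q$, and it suffices to show $r_+(M_j)\ge r_+(M_{j-1})+2$.

    Take an optimal decomposition of $M_j$. If two summands have support in the same new row, restrict to the
    columns where this row is zero. Both summands vanish, and a copy of each column of $M_{j-1}$ remains.
    Otherwise each new row is covered by exactly one summand, and these two summands differ because the new rows
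    have disjoint supports. Every old row has a zero within the support of either new row, as no facet contains
    another. So the two summands vanish on $M_{j-1}$.
\end{proof}

We now define the covering problem. A \emph{system} $\Sigma$ consists of a finite set $V$ of \emph{sockets} and a
non-empty set of \emph{rules}. A rule is a pair $(A,Z)$ of disjoint subsets of $V$; it \emph{blocks} $A$ and
\emph{requests} $Z$. We require that every socket is blocked by some rule. A \emph{solution} is a family $H$ of
subsets of $V$, called \emph{edges}, such that for every rule $(A,Z)$ with $Z\ne\emptyset$ some edge meets $Z$ and
misses $A$. Let $\beta(\Sigma)$ be the least size of a solution, and $\beta^*(\Sigma)$ the least size of a solution
with pairwise disjoint edges.

The \emph{product} $\Sigma_1\times\dotsb\times\Sigma_k$ lives on the disjoint union of the socket sets. Its rules
are the pairs $(A_1\cup\dotsb\cup A_k,Z_i)$, where $(A_j,Z_j)$ is a rule of $\Sigma_j$ for each $j$, and $i\in[k]$.
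The empty product has no sockets and the single rule $(\emptyset,\emptyset)$.

\begin{thm}
    \label{thmTransfer}
    Given systems $\Sigma_1,\dotsc,\Sigma_n$, one can compute rational polytopes $P_1,\dotsc,P_n$ and integers
    $\kappa_1,\dotsc,\kappa_n$ such that for all $k\ge1$ and all $i_1,\dotsc,i_k\in[n]$, not necessarily distinct,
    \[
        \beta\Bigl(\prod_{j=1}^k\Sigma_{i_j}\Bigr)
        \le\xc\Bigl(\prod_{j=1}^kP_{i_j}\Bigr)-\sum_{j=1}^k\kappa_{i_j}
        \le\beta^*\Bigl(\prod_{j=1}^k\Sigma_{i_j}\Bigr).
    \]
\end{thm}

Our systems are built from cells. A \emph{cell of order $q\ge2$} is a set $c$ of $q+1$ sockets. Viewed as a system
on its own, it has the rules $(A,c\setminus A)$ with $|A|\le1$. To \emph{wire} $s\le q$ cells of order $q$ means to
choose $s+1$ disjoint edges, each consisting of one socket from each of these cells. This solves their product.
Thus one cell needs two edges, while two cells need only three.

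We also need a way to let a factor opt out at a fixed price. Let $\Sigma$ be a system all of whose requests are
non-empty, and let $\theta\ge1$ be an integer. The system $\Sigma[\theta]$ has an additional set $Y$ of $\theta$
sockets, called \emph{switches}. Its rules are $(Y,\emptyset)$ and the pairs
$(A\cup(Y\setminus\{y\}),Z\cup\{y\})$, where $(A,Z)$ is a rule of $\Sigma$ and $y\in Y$.

\begin{lem}
    \label{lemSwitch}
    Let $\Sigma=\prod_i\Sigma_i[\theta_i]$, and write $\Sigma_I=\prod_{i\in I}\Sigma_i$ for a set $I$ of indices.
    \begin{itemize}
        \item[(a)] A solution of $\Sigma_I$, together with the singletons of all switches of the factors outside
        $I$, is a solution of $\Sigma$.
        \item[(b)] For every solution $H$ of $\Sigma$ there are a set $I$ and a switch $y_i$ of each factor $i\in I$
        such that $|H|\ge\sum_{i\notin I}\theta_i+\beta(\Sigma_I)$, and every edge containing a switch contains a
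        switch outside $\{y_i:i\in I\}$.
    \end{itemize}
\end{lem}

\begin{proof}
    In (a), a request of a factor outside $I$ is met by a singleton, and a request of a factor in $I$ by the
    solution of $\Sigma_I$. For (b), charge each edge containing a switch to one of its switches. Let $I$ consist of
    the factors having an uncharged switch $y_i$. At least $\sum_{i\notin I}\theta_i$ edges are charged. Every rule of
    $\Sigma_I$ extends to a rule of $\Sigma$ blocking all switches except the $y_i$. No charged edge misses this
    blocked set, so the uncharged edges, restricted to the sockets of $\Sigma_I$, solve $\Sigma_I$.
\end{proof}

Finally, let $F$ be a finitely generated free group, $K\subseteq F$ a finite set, and $\calD$ a family of subsets of
$K$. In an action of $F$, call a point $x$ \emph{good} if $\{w\in K:wx=x\}\in\calD$.

\begin{thm}[Bowen, Chapman, Lubotzky and Vidick]
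    \label{thmTests}
    Given a Turing machine $\calM$, one can compute $F$, $K$, $\calD$ and a rational $\lambda>0$ with the following
    properties. If $\calM$ halts, then $F$ acts on some non-empty finite set with all points good. Otherwise, in
    every action of $F$ on a finite set $\Omega$, at least $\lambda|\Omega|$ points are not good.
\end{thm}

This is the combination of Theorems~7.3 and~7.4 of~\cite{BCLV}, the latter being proved in~\cite{BCV}. In their
terminology, a good point is one whose stabilizer passes all challenges of positive probability in the subgroup test
associated with $\calM$.

\section{Proof of Theorem~\ref{thmTransfer}}
\label{secTransfer}
We may add the rule $(\emptyset,\emptyset)$ to each system, since this does not change the solutions of any product.
Fix one of the systems, with socket set $V$. An \emph{option} of a rule $(A,Z)$ is a set $B\subseteq V$, subject to
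$Z\not\subseteq B$ if $Z\ne\emptyset$. The empty set is always an option. A \emph{gadget} $\gamma$ for a rule with
set of options $\calB$ is a set of new rows, one for each map $\varphi\colon\calB\to\{1,2,3\}$. We put
$c_\gamma=3|\calB|$.

A \emph{layer} consists of two gadgets for each rule. Choose an integer $p$ that, for each of the $n$ systems, is at
least $|V|$ plus the sum of the $c_\gamma$ in one layer. Take $R=2(p+1)$ layers; in particular, there are at least
five gadgets. We work with vectors whose rows are the sockets and the rows of all gadgets.

Let $\gamma$ be a gadget for $(A,Z)$. Its \emph{base vector} and its $c_\gamma$ \emph{generators} are
\[
    b_\gamma=\one_\gamma+\one_{V\setminus A},\qquad
    g_{\gamma,B,j}=\one_{\{\varphi\in\gamma\,:\,\varphi(B)=j\}}+
    \begin{cases}\one_B&\text{if }j=1,\\0&\text{if }j=2,3,\end{cases}
\]
where $B\in\calB$. Note that
\begin{equation}
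    \label{eqTriple}
    g_{\gamma,B,1}+g_{\gamma,B,2}+g_{\gamma,B,3}=\one_\gamma+\one_B.
\end{equation}
Let $Q$ be the convex hull of the \emph{columns} $b+g$, where $b$ is any base vector and $g$ is zero or a generator
of any gadget.

\claim{The nonnegativity of each coordinate defines a facet of $Q$.}

Let $E$ be the span of all generators. Apply~\eqref{eqTriple} to a gadget for $(\emptyset,\emptyset)$, with $B$ empty
and with $B$ a singleton. This shows that the span of the generators of such a gadget contains $\R^V$. Hence $E$
contains all base vectors, and $Q$ is full-dimensional in $E$. Each coordinate vanishes on some base vector. So it
suffices to show that the generators on which it vanishes span a hyperplane $E'$ of $E$.

For a socket $a$, the same argument gives $\one_{\{a'\}}\in E'$ for all sockets $a'\ne a$. By~\eqref{eqTriple},
every generator outside $E'$ is then congruent to $\one_{\{a\}}$ modulo $E'$. For a row $\varphi$ of a gadget
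$\gamma$, we have $\R^V\subseteq E'$, using a gadget for $(\emptyset,\emptyset)$ other than $\gamma$. The generators
outside $E'$ are the $g_{\gamma,B,\varphi(B)}$, and they are all congruent to $\one_\gamma$. This proves the claim.

\medskip
Let $P=\widehat Q$ as in Lemma~\ref{lemWedge}, where $f_1,\dotsc,f_h$ belong to the facets not given by coordinates,
and let $\kappa=2h+\sum_\gamma c_\gamma$. Doing this for each system defines the $P_i$ and the $\kappa_i$.

Now consider a product $\Sigma$ of $k$ of the systems. Let $M$ be the matrix whose columns are obtained by stacking one
column from each factor in all possible ways. We extend vectors of a factor by zeros, and from now on $\gamma$ ranges
over the gadgets of all $k$ factors. The construction of Lemma~\ref{lemWedge} commutes with products. Applying the
lemma to the product of the polytopes $Q$, we are left with proving
\[
    \beta(\Sigma)\le r_+(M)-\sum_\gamma c_\gamma\le\beta^*(\Sigma).
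\]

\claim{If $H$ is a solution of $\Sigma$ with disjoint edges, then each column of $M$ is a sum of generators and
characteristic vectors of edges of $H$.}

It suffices to treat a column $b_{\gamma_1}+\dotsb+b_{\gamma_k}$. Let $(A_i,Z_i)$ be the rule of $\gamma_i$, let $V_i$
be the socket set of factor $i$, and let $L$ be the union of the edges that miss all $A_i$. The set
$B_i=V_i\setminus(A_i\cup L)$ is an option, since $L$ meets $Z_i$ if $Z_i\ne\emptyset$. The column equals
$\one_L+\sum_i(\one_{\gamma_i}+\one_{B_i})$, so~\eqref{eqTriple} gives the claim and thus the upper bound.

\claim{\label{clUnique}Let $U_\gamma$ be the matrix of the generators of $\gamma$, restricted to the rows of $\gamma$.
Then $r_+(U_\gamma)=c_\gamma$, and in a decomposition with $c_\gamma$ summands, each summand is one column of
$U_\gamma$ padded with zeros.}

A summand with support in $t$ columns uses $t$ distinct options and prescribes the value of $\varphi$ on each of them.
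So it has at most $t\,3^{|\calB|-t}\le3^{|\calB|-1}$ positive entries, with equality only if its support is that of
one column. As $U_\gamma$ has $c_\gamma3^{|\calB|-1}$ positive entries, the claim follows.

\medskip
Write $M$ as a sum of $r=r_+(M)$ \emph{terms}, each the product of a nonnegative column vector $y$ and a nonnegative
row of coefficients. A term \emph{touches} $\gamma$ if $y$ is non-zero on the rows of $\gamma$. Call a term
\emph{plain}, \emph{single} or \emph{multiple} if it touches no, one or several gadgets, respectively. Let there be
$n_0$ plain terms, $n_2$ multiple terms, and $n_\gamma$ single terms touching $\gamma$. Put
\[
    s=\sum_\gamma\max\{n_\gamma-c_\gamma,0\},\qquad d=\sum_\gamma\max\{c_\gamma-n_\gamma,0\}.
\]

\claim{\label{clCount}We have $r\ge\sum_\gamma c_\gamma+n_0+(s+n_2)/2$.}

Since $r=\sum_\gamma c_\gamma+n_0+s-d+n_2$, we have to show $d\le n_2/2$. Choose one gadget in each factor, uniformly
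and independently, and let $b$ be the sum of their base vectors. If $\gamma$ is not chosen, the rows of $\gamma$ and
the columns $b+g_{\gamma,B,j}$ form a copy of $U_\gamma$. A term with support in this copy touches $\gamma$ and
otherwise only chosen gadgets. By Claim~\ref{clUnique}, at least $c_\gamma-n_\gamma$ such terms are multiple.

Sum over the unchosen $\gamma$ and take expectations. Each gadget is chosen with probability at most $1/5$, so a term
touching $t\ge2$ gadgets is counted at most $t\,5^{1-t}\le2/5$ times in expectation. Hence
$\frac45d\le\frac25n_2$, as required.

\medskip
Declare all multiple terms to be \emph{extra}, as well as $n_\gamma-c_\gamma$ of the single terms of each $\gamma$
with $n_\gamma>c_\gamma$. There are $s+n_2$ extra terms. Next, choose one layer in each factor, uniformly and
independently. A term \emph{survives} if all gadgets it touches lie in chosen layers. A factor is \emph{spoiled} if a
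surviving extra term touches one of its gadgets.

Count the pairs consisting of a surviving extra term and a factor in which it touches a gadget. A term touching
gadgets in $t\ge1$ factors contributes at most $tR^{-t}\le1/R$ in expectation. So we can fix the layers such that
the number of surviving extra terms and the number of spoiled factors are both at most $(s+n_2)/R$.
From now on we only use columns built from the chosen layers. Terms that do not survive vanish on them.

\claim{\label{clRigid}Let $\gamma$ lie in the chosen layer of an unspoiled factor. After scaling, the vectors of the
surviving terms touching $\gamma$ can be listed as $y_g$, one for each generator $g$ of $\gamma$, such that $y_g=g$ on
the rows of $\gamma$ and $y_g\le g$ on the sockets of all factors.}

None of these terms is extra, so they are single and there are at most $c_\gamma$ of them. Let $b$ be a sum of base
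vectors, one from each chosen layer, that does not use $b_\gamma$. Apply Claim~\ref{clUnique} to the rows of $\gamma$
and the columns $b+g$. We obtain a listing with $y_g=g$ on the rows of $\gamma$, in which $y_g$ has coefficient one in
the column $b+g$. Hence $y_g\le b+g$. The listing and the scaling are determined by the rows of $\gamma$, so they do
not depend on $b$. Every socket is blocked by some rule, and every rule has two gadgets in each layer. Thus $b$ can be
chosen to vanish at any given socket, which proves the claim.

\medskip
The \emph{trace} of a term is the set of sockets at which its vector is positive. Let $H$ consist of the traces of the
plain terms, the traces of the surviving terms touching a gadget of a spoiled factor, and the singletons of all
sockets of spoiled factors. Apart from extra terms, a spoiled factor accounts for at most $p$ edges. Hence
\[
    |H|\le n_0+(p+1)\frac{s+n_2}{R}=n_0+\frac{s+n_2}{2}.
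\]
In view of Claim~\ref{clCount}, the next claim completes the proof.

\claim{The family $H$ is a solution of $\Sigma$.}

Take a rule $(A_j,Z_j)$ of each factor and an index $i$ with $Z_i\ne\emptyset$. If factor $i$ is spoiled, a singleton
meets the request. Otherwise, choose gadgets $\gamma_j$ for these rules in the chosen layers and consider the column
$\sum_jb_{\gamma_j}$. Its entries on $Z_i$ add up to $|Z_i|$.

By Claim~\ref{clRigid}, the terms touching a gadget of another unspoiled factor contribute nothing to this sum. The
terms touching a gadget of factor $i$ other than $\gamma_i$ have coefficient zero. Let $\alpha_{B,j}$ be the
coefficient of $y_g$ for $g=g_{\gamma_i,B,j}$. The row $\varphi\equiv1$ of $\gamma_i$ gives $\sum_B\alpha_{B,1}=1$,
so the terms touching $\gamma_i$ contribute at most
\[
    \sum_B\alpha_{B,1}\,|B\cap Z_i|\le|Z_i|-1.
\]
Therefore some term whose trace is in $H$ makes a positive contribution. This trace meets $Z_i$. It misses all $A_j$,
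because the column vanishes there. \qed

\section{Proof of Theorem~\ref{thmMain}}
\label{secMain}
Take $F,K,\calD,\lambda$ from Theorem~\ref{thmTests}; we may assume that $F$ is non-trivial. We construct a system,
called a tile, for each colored neighborhood that a good point may have. A product of tiles will have a cheap solution
only if the tiles fit together to form an action with few points that are not good.

A \emph{letter} is a free generator of $F$ or its inverse. Let $W\supseteq K$ be the set of reduced words of length at
most $\rho$, for some $\rho\ge1$, and let $\omega=|W|\ge3$. A \emph{pattern} is a map $\tau\colon W\to[\omega^2]$
with $\{w\in K:\tau(w)=\tau(1)\}\in\calD$. We call the elements of $[\omega^2]$ \emph{colors}.

For a letter $t$, let $W_t=\{w\in W:wt\in W\}$. A \emph{tag} is a pair consisting of a letter $t$ and a map
$W_t\to[\omega^2]$. A pattern determines the tags
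\[
    \tagout(\tau,t)=(t,\,w\mapsto\tau(wt)),\qquad\tagin(\tau,t)=(t,\,w\mapsto\tau(w)).
\]
Assign distinct integers $q(\zeta)>\omega^3$ to the tags $\zeta$, let $\bar q$ be the largest of them, and put
\[
    \mu=\frac1{2\bar q\cdot\bar q!},\qquad m=4+\frac{12}{\mu}.
\]
The \emph{tile} of a pattern $\tau$ consists of the following disjoint cells.
\begin{itemize}
    \item For each color $a$ used by $\tau$, there are $a\,|\tau^{-1}(a)|$ \emph{cells of color $a$}, of order
    $a\omega$. One of them is designated as the \emph{main} cell of that color.
    \item For each letter $t$, there is a cell of order $2$, called a \emph{port}. It comes with $m$ cells of order
    $q(\tagout(\tau,t))$, its \emph{outgoing markers}, and $m(q'-1)$ cells of order $q'=q(\tagin(\tau,t^{-1}))$, its
    \emph{incoming markers}.
\end{itemize}
For the port $e$ of the letter $t$, let $\Need(e)$ consist of its outgoing markers and all cells of the colors
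$\tau(wt)$, $w\in W_t$. Let $\Skip(e)$ consist of its incoming markers and all main cells of the tile.

A set $A$ of sockets of the tile is \emph{allowed} if it contains at most one socket of each cell. It is also allowed
if it contains exactly two sockets of one port $e$, no socket of a cell in $\Skip(e)$, and at most one socket of each
other cell. The rules of the tile are the pairs $(A,Z\setminus A)$, where $A$ is allowed and either $Z$ is a cell other
than a port, or $Z=e\cup(c\setminus\{z\})$ for a port $e$ with $|A\cap e|\le1$, a cell $c\in\Need(e)$ and a socket
$z\in c$. All requests are non-empty.

In a product of tiles, call $A$ allowed if it is allowed in each tile. Given $H$ and $A$, a socket is \emph{live} if it
lies in an edge missing $A$. Then $H$ is a solution if and only if the following holds for every allowed $A$.
\begin{itemize}
    \item[(R1)] Every cell other than a port has a live socket.
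    \item[(R2)] If a port $e$ with $|A\cap e|\le1$ has no live socket, then every cell in $\Need(e)$ has at least two
    live sockets.
\end{itemize}
The \emph{value} of a cell of order $q$ is $1+1/q$. We write $v(\cdot)$ for the total value of the cells in a set of
cells or in a product of tiles. The port of a tile $x$ for the letter $t$ is denoted by $(x,t)$.

\claim{\label{clComplete}If $F$ acts on a finite set $\Omega$ with all points good, then there are patterns $\tau_x$,
$x\in\Omega$, such that the product $\Pi$ of their tiles satisfies $\beta^*(\Pi)\le v(\Pi)$.}

Each point shares a set of the form $Wx$ with fewer than $\omega^2$ other points. So we can color $\Omega$ greedily such
that distinct points of any $Wx$ have distinct colors. Let $\tau_x(w)$ be the color of $wx$. This is a pattern since $x$
is good.

We partition the cells into groups, each consisting of $q$ cells of some order $q$. For a point $y$ of color $a$, group
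all cells of color $a$ in the tiles $x$ with $y\in Wx$. Their number is $a\sum_x|\{w\in W:wx=y\}|=a\omega$. Group the
port $e=(x,t)$ with the port $e'=(tx,t^{-1})$. Since $\tagout(\tau_x,t)=\tagin(\tau_{tx},t)$, the outgoing markers of
$e$ and the incoming markers of $e'$ can be split into $m$ groups with one outgoing marker each. In this way, every cell
in $\Need(e)$ shares its group with a cell in $\Skip(e')$.

Wire each group. This uses $v(\Pi)$ disjoint edges and satisfies (R1). If $|A\cap e|\le1$ and $e$ has no live socket,
then $|A\cap e'|=2$, so $A$ misses the cells in $\Skip(e')$. For a cell in $\Need(e)$ of order $q$, at most $q-1$ of the
$q+1$ edges of its group then meet $A$. This gives (R2) and the claim.

\medskip
For the converse, let $H$ be any solution of a product $\Pi$ of tiles with patterns $\tau_x$, $x\in\Omega$. We extract
groups from $H$ by the following process. It maintains a set $U$ of cells, initially all cells, and a set $A$ of blocked
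sockets, initially empty. The \emph{pool} consists of the edges that miss $A$ and meet a cell of $U$. For $c\in U$, let
$\Gamma(c)$ be the set of pool edges meeting $c$. While $U\ne\emptyset$, perform the first applicable step.
\begin{enumerate}
    \item If a socket of a cell $c\in U$ lies in two pool edges, block it and remove $c$ from $U$.
    \item If there is a set $N\subseteq U$ with $|N|\le2\bar q$ such that more than $v(N)$ pool edges meet no cell of
    $U\setminus N$, remove $N$.
    \item If, for some $c\in U$, the edges of $\Gamma(c)$ can be assigned to distinct cells of $U$ that they meet, block
    one socket of each such edge in its assigned cell. Remove these cells and $c$.
    \item If there is a set $N\subseteq U$ of $q$ cells of order $q$ that all have the same set $\Gamma(c)$, consisting
    of $q+1$ edges that meet no cell of $U\setminus N$, declare $N$ a \emph{group} with these edges. Block one socket in
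    each cell of $N$, from $q$ different edges of the group, and remove $N$.
\end{enumerate}
In Step~4, each edge of the group contains exactly one socket of each of its cells, because Step~1 does not apply.
Throughout, $A$ contains at most one socket of each cell and is therefore allowed.

\claim{As long as $U\ne\emptyset$, one of the steps applies.}

Suppose that Steps 1--3 do not apply. Let $q$ be the least order in $U$ and let $c\in U$ have order $q$. Then
$|\Gamma(c)|\le q+1$. For a set $\Gamma$ of pool edges, let $N(\Gamma)$ be the set of cells of $U$ they meet. By Hall's
theorem, some $\Gamma\subseteq\Gamma(c)$ has $|N(\Gamma)|<|\Gamma|$. As Step~2 does not apply, every such $\Gamma$
satisfies
\[
    |N(\Gamma)|+1\le|\Gamma|\le v(N(\Gamma))\le|N(\Gamma)|+\frac{|N(\Gamma)|}{q}\le|N(\Gamma)|+1.
\]
Hence $N(\Gamma)$ consists of $q$ cells of order $q$, and $\Gamma=\Gamma(c)$ has $q+1$ edges.

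The same reasoning applies to every $c'\in N(\Gamma(c))$. Suppose that $\Gamma(c')\ne\Gamma(c)$. The two sets then share
$j$ edges with $1\le j\le q$. These form a proper subset of $\Gamma(c)$ and so meet at least $j$ cells. Thus the
$2q+2-j$ edges of $\Gamma(c)\cup\Gamma(c')$ meet at most $2q-j$ cells of $U$, of total value at most
$(2q-j)(1+1/q)<2q+2-j$. Step~2 would apply, a contradiction. So Step~4 applies to $N(\Gamma(c))$.

\medskip
Let $A_0$ be the final blocked set. We record three properties of the groups.
\begin{itemize}
    \item[(G1)] A cell in a group meets exactly one edge that misses $A_0$, and this is an edge of its group. In
    particular, the cell has exactly one live socket with respect to $A_0$.
    \item[(G2)] An edge of a group meets no cell of another group.
    \item[(G3)] If an edge meets $A_0$, but only within a set $N'$ of cells that lie in groups, then it is an edge of
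    the group of a cell in $N'$.
\end{itemize}
Indeed, the edges of a group meet no cell that is removed later, and all other edges meeting the group had been hit by
$A$ before the group was formed. This gives (G1) and (G2). For (G3), consider the first step that blocks a socket of the
edge. This socket lies in some $c\in N'$, and the edge was in $\Gamma(c)$ at that step.

\claim{\label{clStable}If $u$ cells lie in no group, then $|H|\ge v(\Pi)+\mu u/4$.}

Suppose that Steps 1 and 2 remove $b$ cells in total and that Step~3 is performed $z$ times. After Step~3, the cell $c$
has no live socket, so it is a port by (R1). Hence $|\Gamma(c)|\le3$, and the step removes at most four cells, of total
value at most $6$. By (R2) for $A_0$ and by (G1), none of the $m$ outgoing markers of $c$ lies in a group. Thus
$mz\le u\le b+4z$, which yields $z\le\mu b/12$ and $u\le2b$.

All values are multiples of $1/\bar q!$. So when Step~1 or~2 removes a set $N$, the pool shrinks by at least
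$v(N)+\mu|N|$. In Step~4 it shrinks by $q+1=v(N)$. As the pool never grows,
\[
    |H|\ge v(\Pi)+\mu b-6z\ge v(\Pi)+\mu b/2\ge v(\Pi)+\mu u/4.
\]

Call a tile \emph{sound} if all its cells lie in groups. As only ports have order $2$, each port of a sound tile forms a
group with exactly one other port.

\claim{\label{clLink}Let $e=(x,t)$ and $e'=(x',t')$ form a group, where $x$ and $x'$ are sound and possibly equal. Then
$t'=t^{-1}$. For each $w\in W_t$ we have $\tau_x(wt)=\tau_{x'}(w)$, and all cells of this color in $x$ lie in the group of
the main cell of this color in $x'$.}

Modify $A_0$ by unblocking the cells in $\Skip(e')$ and blocking the live socket of $e'$. The resulting set $A$ is
allowed, and $|A\cap e|=1$. By (G3), an edge that misses $A$ but meets $A_0$ belongs to the group of a cell in
$\Skip(e')$. By (G2), no such edge meets $e$. The only edge that meets $e$ and misses $A_0$ contains the newly blocked
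socket. So $e$ has no live socket with respect to $A$.

By (R2) and (G1), every cell in $\Need(e)$ meets an edge that misses $A$ but not $A_0$. By (G2), it therefore shares its
group with a cell in $\Skip(e')$, necessarily of the same order. For an outgoing marker of $e$, this forces
$\tagout(\tau_x,t)=\tagin(\tau_{x'},(t')^{-1})$. For a cell of color $a$, the only candidate is the main cell of color
$a$ in $x'$. The claim follows.

\medskip
For each free generator $t$, put $tx=x'$ whenever $x,x'$ are sound and $(x,t),(x',t^{-1})$ form a group. This is a
partial injection of $\Omega$. Extending it arbitrarily to a permutation, we obtain an action of $F$ on $\Omega$. Call two
tiles \emph{adjacent} if a port of one forms a group with a port of the other. A tile is \emph{safe} if all tiles within
distance $\rho$ of it are sound. Degrees are bounded by the number of letters, so at most $\omega$ tiles lie within
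distance $\rho$ of a given one. Hence at most $\omega u$ tiles are not safe.

\claim{\label{clSafe}Every safe tile $y$ is a good point of this action.}

Let $a=\tau_y(1)$. By Claim~\ref{clLink}, applied to any port $(y,t)$ and $w=t^{-1}$, all cells of color $a$ in $y$ lie in
one group $G$. We show that for each $w\in W$, the tile $x=w^{-1}y$ has $\tau_x(w)=a$ and all its cells of color $a$ lie in
$G$. This holds for $w=1$. If $w=w't$ is reduced and $x'=(w')^{-1}y$, then $(x,t)$ and $(x',t^{-1})$ form a group of ports
of sound tiles, since $y$ is safe. So Claim~\ref{clLink} carries the assertion from $w'$ to $w$.

Summing over the distinct tiles $x\in W^{-1}y$, we obtain
\[
    a\omega=|G|\ge a\sum_x|\tau_x^{-1}(a)|\ge a\sum_x|\{w\in W:wx=y\}|=a\omega.
\]
Hence each inclusion $\{w\in W:wx=y\}\subseteq\tau_x^{-1}(a)$ is an equality. For $x=y$, this says that a word $w\in W$
fixes $y$ if and only if $\tau_y(w)=\tau_y(1)$. As $\tau_y$ is a pattern, $y$ is good.

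\medskip
Put $\varepsilon=\mu\lambda/(4\omega)$. If $\calM$ does not halt, Claim~\ref{clSafe} gives $\omega u\ge\lambda|\Omega|$. By
Claim~\ref{clStable}, every product $\Pi$ of $\ell$ tiles then satisfies
\begin{equation}
    \label{eqGap}
    \beta(\Pi)\ge v(\Pi)+\varepsilon\ell.
\end{equation}
Choose a multiple $D$ of $\bar q!$ with $D\varepsilon\ge\Delta$. For each pattern $\tau$, let $\Sigma_\tau$ be the product of
$D$ copies of its tile, and let $\theta_\tau=v(\Sigma_\tau)+\Delta$, which is an integer. Put
\[
    \Sigma=\prod_\tau\Sigma_\tau[\theta_\tau],\qquad\Theta=\sum_\tau\theta_\tau.
\]
Let $P$ and $\kappa$ be given by Theorem~\ref{thmTransfer} for $\Sigma$, and let $C=\kappa+\Theta$. All of this is computable
from $\calM$ and $\Delta$.

Suppose that $\calM$ does not halt. Lemma~\ref{lemSwitch}(b) and~\eqref{eqGap} give $\beta(\Sigma^k)\ge k\Theta$, and
Lemma~\ref{lemSwitch}(a) with $I=\emptyset$ gives $\beta^*(\Sigma^k)\le k\Theta$. So $\xc(P^k)=kC$ for all $k$.

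Suppose that $\calM$ halts. Take $\Omega\ne\emptyset$ and the $\tau_x$ as in Claim~\ref{clComplete}, and index $k=|\Omega|$
copies of $\Sigma$ by $\Omega$. Let $I$ select the factor of $\tau_x$ in copy $x$. Using the solution from
Claim~\ref{clComplete} $D$ times in Lemma~\ref{lemSwitch}(a), we get $\beta^*(\Sigma^k)\le k(\Theta-\Delta)$. Hence
$\xc^\infty(P)\le\xc(P^k)/k\le C-\Delta$. \qed

\section{Proof of Theorem~\ref{thmSavings}}
\label{secSavings}
The conditions are necessary because $\xc$ is subadditive. Conversely, let $\delta$ satisfy them, so that $\delta\ge0$. We may
assume $n\ge2$. Choose positive integers $a_1,a_2,\dotsc$ such that, with $q_j=na_j$, we have $a_j>\sum_{j'<j}q_{j'}^2$.

\claim{\label{clCells}Let $J$ be a finite set of positive integers. Let $\Pi$ be a product of $\ell$ cells, among which
between $a_j$ and $q_j$ have order $q_j$ for each $j\in J$, and no other orders occur. Then
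$\beta(\Pi)=\beta^*(\Pi)=\ell+|J|$.}

Wiring the cells of each order gives the upper bound. Given a solution $H$, run the following simpler version of the process
of Section~\ref{secMain}. If Step~1 applies, perform it. Otherwise take $c\in U$ of least order $q$, so that
$|\Gamma(c)|\le q+1$. Step~3 cannot apply to $c$, since it would leave $c$ without a live socket. By Hall's theorem there is
$\Gamma\subseteq\Gamma(c)$ with $|N(\Gamma)|<|\Gamma|$, and we remove $N(\Gamma)$.

This partitions the cells into parts, each no larger than its least order. Removing a part $N$ shrinks the pool by at least
$|N|+1$. So $|H|$ is at least $\ell$ plus the number of parts. The parts whose least order is below $q_j$ contain at most
$\sum_{j'<j}q_{j'}^2<a_j$ cells. Hence each $q_j$ with $j\in J$ is the least order of some part, and the claim follows.

\medskip
In what follows, $T$ ranges over the sets with $\delta(T)>0$. Choose disjoint sets $J_T$ of positive integers with
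$|J_T|=(|T|-1)\,\delta(T)$. For $i\in T$, let $\Sigma_{T,i}$ be the product of $a_j$ cells of order $q_j$ for each $j\in J_T$,
and let $\theta_T=\sum_{j\in J_T}a_j+\delta(T)$. Define $\Sigma_i$ as $\prod_{T\ni i}\Sigma_{T,i}[\theta_T]$ with the following
additional rules. For any two switches $y,y'$ from different factors of this product, there is a rule that requests $\{y,y'\}$
and blocks exactly the other switches of $\Sigma_i$. Put $\Theta_i=\sum_{T\ni i}\theta_T$. By Theorem~\ref{thmTransfer}, it
remains to prove the following.

\claim{For $\emptyset\ne S\subseteq[n]$, the system $\Sigma=\prod_{i\in S}\Sigma_i$ satisfies
$\beta(\Sigma)=\beta^*(\Sigma)=\sum_{i\in S}\Theta_i-\delta(S)$.}

For the upper bound, use Lemma~\ref{lemSwitch}(a) and Claim~\ref{clCells} with $I=\{(S,i):i\in S\}$ if $\delta(S)>0$, and with
$I=\emptyset$ otherwise. In the first case we save $|S|\,\delta(S)-|J_S|=\delta(S)$ edges. The additional rules do no harm. They
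block only switches, and one of the two switches they request belongs to a factor outside $I$, so its singleton is an edge.

For the lower bound, let $H$ be a solution. Apply Lemma~\ref{lemSwitch}(b), ignoring the additional rules, to obtain a set $I$ of
pairs $(T,i)$ and switches $y_{T,i}$. Suppose that $I$ contains two pairs $(T,i)$ and $(T',i)$. Some rule of $\Sigma$ requests
$\{y_{T,i},y_{T',i}\}$ and blocks all other switches. By Lemma~\ref{lemSwitch}(b), every edge meeting this request contains a
blocked switch, a contradiction. So each $i$ occurs in at most one pair of $I$.

Let $u_T$ be the number of pairs in $I$ with first entry $T$. Lemma~\ref{lemSwitch}(b) and Claim~\ref{clCells} give
\[
    |H|\ge\sum_{i\in S}\Theta_i-\sum_{T\,:\,u_T\ge1}\bigl(u_T-|T|+1\bigr)\,\delta(T).
\]
A summand of the last sum is positive only if $u_T=|T|$, and then it equals $\delta(T)$. The sets $T$ with $u_T=|T|$ are pairwise
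disjoint subsets of $S$. By the assumptions on $\delta$, the sum is therefore at most $\delta(S)$. \qed

\end{document}
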